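\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Noise-Oblivious Optimizer with Noise-Aware Guarantees\\ for Variational Quantum Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical optimizer in a variational quantum algorithm sees function values that carry both shot noise and hardware bias. Larson, Menickelly, and Shi showed that a model-based trust-region method, when given the exact noise level and a Lipschitz constant $L$ of the gradient, visits a point whose gradient is of the order of the square root of the noise. We show that neither input is needed. Our method knows nothing about $L$, the bias $b$, the variance $\sigma^2$, or the initial optimality gap $F_0$. For every $\epsilon\gtrsim d^{1/4}\sqrt{Lb}$ it returns, with high probability, a point with gradient norm at most $\epsilon$ after
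$O\big(d(1+dL^2\sigma^2\epsilon^{-4})(LF_0\epsilon^{-2}+\mathrm{polylog})\big)$
evaluations in dimension $d$. Neither the noise floor nor the leading term contains a logarithm, and the bias may drift adversarially. When the noise law does not change with time, the same method needs no global bound on the bias: at an extra logarithmic cost, its accuracy depends only on the bias near the returned point. Finally, we show that no consistent method that is ignorant of the noise can beat the order $\sqrt{Lb}$, even on a quadratic.
\end{abstract}

\section{Introduction}

A variational quantum algorithm (VQA) tunes the parameters $\theta\in\R^d$ of a circuit so as to minimize an expectation value $f(\theta)$ \cite{cerezo}. The tuning is done by a classical optimizer, which typically has access only to estimates of $f$.

These estimates contain two kinds of error. Shot noise has mean zero, so it can be measured and reduced by repetition. Hardware error shifts the mean. It survives averaging, depends on $\theta$, and drifts over time \cite{proctor}. Repeating a measurement does not reveal its size. We ask what an optimizer can guarantee when it is told nothing about either error.

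\subsection{Existing Methods}

Noise-aware trust-region methods \cite{cao,sun} relax the acceptance test by a multiple of a known noise level $\epsilon_f$. Larson, Menickelly, and Shi \cite{lms} turned the framework of \cite{cao} into a derivative-free method with minimum Frobenius norm models, and a subspace method in the same spirit followed \cite{dlmw}. The main theorems of \cite{lms} assume that $\epsilon_f$ is known exactly and that a valid Lipschitz constant is supplied. That paper leaves open how to separate stochastic error from hardware error, and how to treat a noise level that varies with $\theta$. Noise estimation \cite{morewild,bbn} is a practical substitute for knowing $\epsilon_f$, but it cannot work on every instance (see Remark~\ref{rem:veto}).

For bounded noise, Chaudhry and Scheinberg \cite{cs} obtain $O(d\epsilon^{-2})$ evaluations above a floor of order $\sqrt{d\epsilon_f}$. Powell-style and subspace methods are analyzed in \cite{css}, direct search in \cite{diouane}, and the area is reviewed in \cite{bcs}. Some of these methods do not take $\epsilon_f$ as an input. Their guarantee is then that \emph{some} iterate has a small gradient, and the user is not told which.

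Randomized gradient estimates give the best known dependence on $d$. Jin et al.\ \cite{jin} use them against bounded adversarial error. Akhavan et al.\ \cite{akhavan} obtain $O(d^2\epsilon^{-6})$ evaluations for nonconvex problems with noise that is independent of the random directions. Loginov et al.\ \cite{loginov} treat convex problems with both random and adversarial error. These methods are tuned with problem constants. Parameter-free methods are available for stochastic gradients \cite{attia}, for convex problems with two-point feedback \cite{ren}, and for global optimization with centered noise \cite{bartlett}. None of these three settings includes a persistent bias in the function values.

\subsection{Our Contribution}

We give one algorithm whose inputs are a starting point, a budget $N$, and a confidence parameter $\lambda$, for instance $\lambda=\lceil 2\log_2N\rceil$. It returns a single point $\hat\theta$. We prove three results.

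\begin{enumerate}
\item \emph{Unknown bias, variance, and smoothness} (Theorem~\ref{thm:global} and Corollary~\ref{cor:global}). For $\epsilon\ge Cd^{1/4}\sqrt{Lb}$ we have $\|\nabla f(\hat\theta)\|\le\epsilon$ with probability at least $1-2^{-\lambda}$, once
\[
N\ \ge\ Cd\Big(1+\frac{dL^2\sigma^2}{\epsilon^4}\Big)\Big(\frac{LF_0}{\epsilon^2}+\lambda^5\Big)
\]
and $\lambda$ exceeds a logarithm of the problem scales. For both noise types of \cite{lms}, above the corresponding floor, this is $O(d(LF_0\epsilon^{-2}+\lambda^5))$. Only the bias enters the floor, although the algorithm is not told how the error splits into bias and variance.

\item \emph{No global bound on the bias} (Theorem~\ref{thm:local} and Corollary~\ref{cor:local}). If the noise law does not change with time, the floor is $15d^{1/4}\sqrt{L\hat b}$, where $\hat b$ is the bias in a small ball around $\hat\theta$. Here the leading terms lose powers of $\lambda$.

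\item \emph{A converse} (Theorem~\ref{thm:limit}). A method that is not told the noise level, and that converges on noiseless problems, has a floor of at least $\frac12\sqrt{Lb}$ even on a quadratic.
\end{enumerate}

The factor $d^{1/4}$ and the term $d^2\epsilon^{-6}$ are what the gradient estimates of \cite{jin,akhavan,loginov} yield when all constants are known. Our contribution is to attain them together, at an identified point, with no constant known.

The method selects its trust-region radius with the bandit algorithm Exp3 \cite{auer}. Learning step sizes online is an idea from \cite{gao}, and bandits rewarded by objective decrease are used in the experiments of \cite{lu}. Sampling iterates and validating them afterwards goes back to \cite{ghadimi}. The ingredients that we believe to be new are a reward that remains informative when the sample size is too small (Lemma~\ref{lem:lower}), and a rank-based rule that identifies a good iterate without estimating its gradient (Algorithm~\ref{alg:select}). The rule examines many scales at once, in the spirit of \cite{lepski}.

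\subsection{Paper Organization}

Section~\ref{sec:setting} describes the noise model and recalls the result of \cite{lms}. Section~\ref{sec:alg} develops the algorithm. Section~\ref{sec:theory} proves the three results, and Section~\ref{sec:discussion} discusses their limitations.

\section{Setting}\label{sec:setting}

We minimize a Borel function $f:\R^d\to\R$ from a starting point $\theta_0$. Norms are Euclidean, and $\cB(\theta,\Delta)$ is a closed ball.

\subsection{A Noise Model}

\begin{defi}\label{def:oracle}
Let $\cF$ be the history when a point $x$ is submitted to the oracle. It includes $x$, all earlier queries and replies, and all random draws made so far. Write the reply as $f(x)+e$. The oracle has \emph{bias at most $b$} and \emph{variance at most $\sigma^2$} for $f$ on a set $S$ if
\[
|\E[e\mid\cF]|\le b\quad\text{and}\quad \operatorname{Var}[e\mid\cF]\le\sigma^2\qquad\text{whenever }x\in S .
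\]
If no set is named, $S=\R^d$. The oracle is \emph{stationary} if the conditional law of the reply depends only on $x$. Its mean $\phi(x)$ is then called the \emph{mean response}.
\end{defi}

The bias may be chosen adversarially as a function of the history. Both oracle types of \cite{cao,lms} are covered. \emph{Type 1} means $|e|\le\epsilon_f$, and we may take $b=\sigma=\epsilon_f$. \emph{Type 2} means independent errors with $\Prob[|e|>t]\le\exp(c(\epsilon_f-t))$ for all $t\ge 0$. Then $|e|$ is stochastically dominated by $\epsilon_f$ plus an exponential variable of rate $c$, and we may take $b=\sigma=\epsilon_f+\sqrt2/c$.

We write $\tilde f_m(x)$ for the average of $m$ new replies at $x$. No reply is used twice.

\subsection{Preliminary Assumptions and Known Results}

\begin{assumption}\label{ass:bounded}
The gap $F_0=f(\theta_0)-\inf f$ is finite.
\end{assumption}

\begin{assumption}\label{ass:smooth}
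The function $f$ is differentiable and $\nabla f$ is Lipschitz continuous with constant $L>0$.
\end{assumption}

The result we improve is the following, in abbreviated form. Our proofs do not use it.

\begin{theorem}[{\cite[Theorems 5 and 6]{lms}}]\label{thm:lms}
Let Assumptions~\ref{ass:bounded} and~\ref{ass:smooth} hold. Suppose the method of \cite{lms} is given the exact $\epsilon_f$ and a valid Lipschitz constant. There is a $\kappa$ such that, for a Type 1 oracle and $\epsilon>\kappa\sqrt{\epsilon_f}$, with high probability one of the first $O(\epsilon^{-2})$ iterates has gradient norm at most $\epsilon$. For a Type 2 oracle the same holds with $\epsilon_f+1/c$ in place of $\epsilon_f$.
\end{theorem}

The constant $\kappa$ depends on $d$ through a gradient error bound \cite[Lemma 1]{lms} that grows at least like $d^3$.

\begin{remark}\label{rem:veto}
The proof of Theorem~\ref{thm:lms} constructs a gradient estimate with error $O(\sqrt{L\epsilon_f})$. This is impossible when $L$ and $\epsilon_f$ are both unknown. The reply $\sin(x_1)$ is an exact value of the function $\sin(x_1)$, and it is also a value of the zero function with error at most one. In both readings $L\epsilon_f$ can be taken arbitrarily small, yet the two gradients at the origin are at distance one. This is a form of Bakushinskii's observation on ill-posed problems \cite{bak}. We must therefore find a nearly stationary point without being able to measure its gradient.
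\end{remark}

We use three standard facts.
\begin{itemize}
\item[(F1)] If $d\ge2$, $q$ is uniform on the unit sphere, and $\psi$ is $C^1$ near the sphere, then $\operatorname{Var}\psi(q)\le\E\|\nabla\psi(q)\|^2/(d-1)$. This is the Poincar\'e inequality \cite{bgl}.
\item[(F2)] Suppose each of $\ell=4\lambda+1$ successive estimates misses a fixed interval with conditional probability at most $1/16$. Then their median misses it with probability at most $2^{\ell}16^{-\ell/2}\le2^{-4\lambda}$.
\item[(F3)] If $X$ is binomial with mean at most $\bar X$, then $\Prob[X\ge2\bar X+t]\le e^{-t}$. This follows from $\E e^X\le e^{(e-1)\bar X}$.
\end{itemize}

\section{A Noise-Oblivious Derivative-Free Algorithm}\label{sec:alg}

The inputs are $\theta_0$ and positive integers $N,\lambda$ with $\lambda\ge\log_2N$ and $N\ge2^{20}d\lambda^5$. These inequalities force $\lambda\ge40$. Let $M$ be the largest power of two with $2^{20}d\lambda^5M\le N$, and set
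\begin{equation}\label{eq:params}
n=2^{15}\lambda^3M,\qquad \cD=\{2^j:j\in\mathbb Z,\ |j|\le\lambda\},\qquad K=|\cD|\le3\lambda .
\end{equation}
Radii are taken from $\cD$, and sample sizes $m$ are powers of two between $1$ and $M$.

\subsection{A Trial Step and Its Reward}

Algorithm~\ref{alg:trial} takes one step. Every quadratic that interpolates the averaged values at $\theta\pm\Delta q_j$ has gradient $v/\Delta$ at $\theta$. This includes the minimum Frobenius norm model. The step minimizes the linear part of that model on the trust region. It is accepted on any observed decrease, so no noise level is needed.

\begin{algorithm2e}[ht]
Draw a uniformly random orthonormal basis $q_1,\dots,q_d$\;
$v\gets\sum_{j=1}^d\frac12\big(\tilde f_m(\theta+\Delta q_j)-\tilde f_m(\theta-\Delta q_j)\big)q_j$\;
$s\gets-\Delta v/\|v\|$, with $s=0$ if $v=0$\;
$D\gets\tilde f_m(\theta)-\tilde f_m(\theta+s)$\;
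Compute $v'$ as in line 2, with the same basis and new replies\;
Set $\theta^+=\theta+s$ if $D>0$, and $\theta^+=\theta$ otherwise\;
\Return $\theta^+$ and the reward $r=\max\{D,0\}+2\|v-v'\|$\;
\caption{$\textsc{Trial}(\theta,\Delta,m)$\label{alg:trial}}
\end{algorithm2e}

A trial makes at most $6dm$ oracle calls. In this subsection all expectations are conditional on the history before the trial. Let $v^0$ be the value of $v$ in the absence of noise. Splitting each error into its conditional mean and a centered part gives
\[
v=v^0+\beta+\zeta,\qquad v'=v^0+\beta'+\zeta',\qquad D=f(\theta)-f(\theta+s)+\beta''+\zeta''.
\]
The centered errors are martingale differences. Hence $\zeta,\zeta',\zeta''$ are uncorrelated, and each has mean zero given the history before its own queries. If the bias is at most $b$ and the variance at most $\sigma^2$ on $\cB(\theta,\Delta)$, then
\begin{equation}\label{eq:noise}
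\begin{gathered}
\|\beta\|,\|\beta'\|\le\sqrt d\,b,\qquad|\beta''|\le2b,\\
\E\|\zeta\|^2,\ \E\|\zeta'\|^2\le\frac{d\sigma^2}{2m},\qquad
\E(\nu^\top\zeta')^2\le\frac{\sigma^2}{2m},\qquad
\E(\zeta'')^2\le\frac{2\sigma^2}{m},
\end{gathered}
\end{equation}
where $\nu$ is any unit vector determined by the end of line 2.

We first show that, up to noise, rewards are paid for by true decrease. This holds at every radius and needs no smoothness.

\begin{lemma}\label{lem:upper}
Let the oracle have bias at most $u/\sqrt d$ and variance at most $mu^2/d$. Then $r\le f(\theta)-f(\theta^+)+\Xi$, where $\Xi\ge0$ and $\E\,\Xi\le10u$.
\end{lemma}

\begin{proof}
Take $\Xi=|\beta''+\zeta''|+2\|v-v'\|$. If $D>0$, then $D=f(\theta)-f(\theta^+)+\beta''+\zeta''$. Otherwise $\max\{D,0\}=0=f(\theta)-f(\theta^+)$. By \eqref{eq:noise}, $\E\,\Xi\le2u+\sqrt2u+2(2u+u)\le10u$.
\end{proof}

The next two lemmas use information only about the ball $\cB(\theta,\Delta)$.

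\begin{defi}\label{def:resolve}
A pair $(\Delta,U)$ of positive numbers \emph{resolves $f$ at $\theta$} if $f$ is $C^1$ near $\cB(\theta,\Delta)$,
\[
\Delta\|\nabla f(x)-\nabla f(\theta)\|\le U\quad\text{for all }x\in\cB(\theta,\Delta),
\]
and on $\cB(\theta,\Delta)$ the oracle has bias at most $U/\sqrt d$ and variance at most $MU^2/d$.
\end{defi}

This property is preserved when $\Delta$ decreases or $U$ increases. It involves the largest sample size $M$, and not the current one.

\begin{lemma}\label{lem:model}
Let $(\Delta,U)$ resolve $f$ at $\theta$, and put $a=\Delta\nabla f(\theta)$. Then $\E\|v^0-a\|^2\le2U^2$. If $m=M$, then $\Prob[\|v-a\|>8U]\le1/16$.
\end{lemma}

\begin{proof}
The first bound is the random-frame argument also used in \cite{loginov}. Let
\[
\psi(q)=\tfrac12\big(f(\theta+\Delta q)-f(\theta-\Delta q)\big)-a^\top q .
\]
Then $\|v^0-a\|^2=\sum_j\psi(q_j)^2$. The function $\psi$ is odd, and $\|\nabla\psi\|\le U$ on the unit ball. For $d\ge2$, (F1) gives $\E\|v^0-a\|^2\le dU^2/(d-1)\le2U^2$. For $d=1$ we have $|\psi(\pm1)|\le U$.

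If $m=M$, then $\|\beta\|\le U$ and $\E\|v^0-a+\zeta\|^2\le\frac52U^2$. By Markov's inequality, $\|v^0-a+\zeta\|>7U$ has probability at most $5/98<1/16$.
\end{proof}

Where the gradient is large, a resolving radius earns a large reward. This remains true when $m$ is too small for the step to be useful, because the term $2\|v-v'\|$ then compensates for the lost decrease.

\begin{lemma}\label{lem:lower}
Let $(\Delta,U)$ resolve $f$ at $\theta$, and suppose $\Delta\|\nabla f(\theta)\|\ge10U$. Then, for every $m\le M$ and $A>0$,
\[
\E\min\Big\{\frac rA,1\Big\}\ \ge\ \min\Big\{\frac UA,\frac m{10M}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $a=\Delta\nabla f(\theta)$ and $\chi=\|v^0-a\|$. If $v\ne0$, then
\[
f(\theta)-f(\theta+s)\ \ge\ \frac{a^\top v}{\|v\|}-U\ \ge\ \|a\|-2\|v-a\|-U\ \ge\ 9U-2\|v-v^0\|-2\chi .
\]
If $v=0$, the left side is zero and $\|a\|-2\|v-a\|-U$ is negative, so the same bound holds. Choose a unit vector $\nu$ with $\nu^\top(v-v^0)=\|v-v^0\|$. Then
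\[
\|v-v'\|\ \ge\ \nu^\top(v-v^0)-\nu^\top(v'-v^0)\ \ge\ \|v-v^0\|-U-\nu^\top\zeta' .
\]
In $D+2\|v-v'\|$ the terms $\|v-v^0\|$ cancel. Since $|\beta''|\le2U$, we obtain
\[
r\ \ge\ X:=5U-2\chi+Z,\qquad Z=\zeta''-2\nu^\top\zeta' .
\]
Given the history up to the end of line 2, which determines $\chi$ and $\nu$, the variable $Z$ has mean zero. By \eqref{eq:noise}, $\E Z^2\le4U^2M/m$. Lemma~\ref{lem:model} and $\chi\ge0$ now give
\[
\E X\ge(5-2\sqrt2)U\ge2U,\qquad \E X^2\le25U^2+8U^2+4U^2M/m\le37U^2M/m .
\]
Put $A_0=10UM/m$. For every real $x$ we have $\min\{x,A_0\}\ge x-x^2/(4A_0)$. Therefore $\E\min\{r,A_0\}\ge2U-\frac{37}{40}U\ge U$. Since $r\ge0$, we also have $\min\{r,A\}\ge\min\{1,A/A_0\}\min\{r,A_0\}$. Take expectations and divide by $A$.
\end{proof}

\subsection{Learning the Trust-Region Radius}

We do not know which radius resolves $f$. Algorithm~\ref{alg:epoch} treats the radii as the arms of a bandit, with rewards capped at $A$.

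\begin{algorithm2e}[ht]
$w_0(\Delta)\gets1$ for all $\Delta\in\cD$\;
\For{$k=0,\dots,T-1$}{
Draw $\Delta_k$ from $p_k(\Delta)=\frac{w_k(\Delta)}{2W_k}+\frac1{2K}$, where $W_k=\sum_{\Delta\in\cD}w_k(\Delta)$\;
$(x_{k+1},r_k)\gets\textsc{Trial}(x_k,\Delta_k,m)$, and set the payoff $y_k\gets\min\{r_k/A,1\}$\;
$w_{k+1}(\Delta_k)\gets w_k(\Delta_k)\big(1+\frac{y_k}{2Kp_k(\Delta_k)}\big)$, and leave the other weights unchanged\;
}
\Return $x_0,\dots,x_T$ and $Y=\sum_ky_k$\;
\caption{$\textsc{Epoch}(x_0,m,T,A)$\label{alg:epoch}}
\end{algorithm2e}

Let $\cF_k$ be the history before $\Delta_k$ is drawn, and let $\mu_k(\Delta)=\E[y_k\mid\cF_k,\Delta_k=\Delta]$. This is the payoff that radius $\Delta$ would earn at the iterate actually visited. The following lemma is a variant of the Exp3 bound \cite{auer}.

\begin{lemma}\label{lem:bandit}
Fix $\Delta\in\cD$. Given the history before the epoch, with probability at least $1-e^{-3\lambda}$,
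\[
\sum_{k<T}\mu_k(\Delta)\le4Y+48\lambda^2 .
\]
\end{lemma}

\begin{proof}
Let $t_k=y_k/(2Kp_k(\Delta_k))$, which lies in $[0,1]$. Since $p_k\ge w_k/(2W_k)$, we have $W_{k+1}\le W_k(1+y_k/K)$. Thus $\ln w_T(\Delta)\le\ln K+Y/K$.

Next, $1/(1+t)\le1-t/2$ on $[0,1]$, so
\[
\E\Big[\frac{w_k(\Delta)}{w_{k+1}(\Delta)}\,\Big|\,\cF_k\Big]\le1-\frac{\mu_k(\Delta)}{4K}\le e^{-\mu_k(\Delta)/(4K)} .
\]
Hence $\exp\big(\sum_{j<k}\mu_j(\Delta)/(4K)\big)/w_k(\Delta)$ is a positive supermartingale that starts at one. With probability at least $1-e^{-3\lambda}$, its final value is at most $e^{3\lambda}$. In that case
\[
\sum_{k<T}\mu_k(\Delta)\le4Y+4K(\ln K+3\lambda)\le4Y+48\lambda^2 .\qedhere
\]
\end{proof}

\subsection{Statement of the Algorithm}

Algorithm~\ref{alg:main} maintains a tolerance $\delta$ and a sample size $m$. An epoch with little reward is \emph{quiet}, and it lowers the tolerance. An epoch with much reward is \emph{productive} if an accurate measurement confirms a decrease, and \emph{wasted} otherwise. A surplus of wasted epochs doubles the sample size.

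\begin{algorithm2e}[ht]
\KwIn{$\theta_0$, $N$, $\lambda$; the quantities $M,n,\cD$ are as in \eqref{eq:params}.}
$\bar\theta\gets\theta_0$,\quad $\delta\gets2^\lambda$,\quad $m\gets1$,\quad $h\gets0$\;
\For{$3\lambda^2$ epochs}{
$T\gets n/m$,\quad $A\gets\delta T/\lambda^2$,\quad $(x_0,\dots,x_T;Y)\gets\textsc{Epoch}(\bar\theta,m,T,A)$\;
\eIf{$Y\le\lambda^2$}{
(\emph{quiet}) Record $(x_0,\dots,x_{T-1};\delta,m,T,A)$\;
$\delta\gets\max\{\delta/2,2^{-\lambda}\}$,\quad $h\gets h-1$\;
}{
$\hat D\gets$ the median of $4\lambda+1$ successive values of $\tilde f_M(\bar\theta)-\tilde f_M(x_T)$\;
\eIf{$\hat D\ge\delta T/2$}{(\emph{productive}) $\bar\theta\gets x_T$,\quad $h\gets h-1$\;}{(\emph{wasted}) $h\gets h+1$\;}
}
\lIf{$h=\lambda$}{$m\gets\min\{2m,M\}$,\quad $h\gets0$}
}
\Return $\hat\theta=\textsc{Select}(\text{last record})$, or $\theta_0$ if there is no record\;
\caption{Noise-oblivious trust-region method\label{alg:main}}
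\end{algorithm2e}

Most iterates of a quiet epoch have small gradients, and Algorithm~\ref{alg:select} must pick one of them. For each of several thresholds, it finds the smallest radius at which the model changes by that amount. It then strikes the candidates for which this radius is smallest. Thresholds below the noise level may strike good candidates. This does no harm, because the quotas are small enough that some candidates always remain.

\begin{algorithm2e}[ht]
Draw $R=16\lambda^2$ independent uniform indices $k_1,\dots,k_R\in\{0,\dots,T-1\}$, and set $z_l=x_{k_l}$\;
For each label $l\le R$ and each $\Delta\in\cD$, run lines 1--2 of $\textsc{Trial}(z_l,\Delta,M)$ a total of $4\lambda+1$ times, and let $V(l,\Delta)$ be the median of the values $\|v\|$\;
\For{$i=1,\dots,2\lambda$}{
$U_i\gets2^{i+10}\delta$,\quad $R_i\gets\lfloor2^{1-i}\lambda^2\rfloor+4\lambda$\;
$\rho_i(l)\gets\min\{\Delta\in\cD:V(l,\Delta)\ge18U_i\}$ for all $l$, with $\min\emptyset=\infty$\;
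Among all $R$ labels, strike the $R_i$ with the smallest $\rho_i(l)$, breaking ties by label\;
}
For each $l$ and each $\Delta\in\cD$, run $\textsc{Trial}(z_l,\Delta,m)$ a total of $J=T/\lambda^2$ times, and let $S(l)$ be the sum of the $KJ$ payoffs $\min\{r/A,1\}$\;
\Return $z_l$ for an unstruck label $l$ with the smallest $S(l)$\;
\caption{$\textsc{Select}(x_0,\dots,x_{T-1};\delta,m,T,A)$\label{alg:select}}
\end{algorithm2e}

Since $\sum_iR_i\le10\lambda^2$, at least $6\lambda^2$ labels remain unstruck. The scores $S(l)$ are needed only for Theorem~\ref{thm:local}.

The method respects its budget. The epochs use at most $18\lambda^2dn$ calls, and the scores at most $288\lambda dn\le8\lambda^2dn$. All medians together use at most $30\lambda^3M+480\lambda^4dM\le\lambda^2dn$ calls. The total is below $32\lambda^2dn=2^{20}d\lambda^5M\le N$.

\section{Theoretical Results}\label{sec:theory}

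Both upper bounds are expressed through a number $u$, which is a resolution in function values and appears only in the analysis. We require
\begin{equation}\label{eq:budget}
2^{-\lambda}\le u\le2^{\lambda-8},\qquad \sqrt d\,b\le u,\qquad
N\ge4d\Big(1+\frac{d\sigma^2}{u^2}\Big)\Big(\frac{F_0}u+2^{19}\lambda^5\Big).
\end{equation}

\subsection{Reaching a Quiet Epoch}

We first show that the tolerance falls to the order of $u$. The lemma assumes no regularity of $f$.

\begin{lemma}\label{lem:quiet}
Let Assumption~\ref{ass:bounded} hold, let the oracle have bias at most $b$ and variance at most $\sigma^2$, and let \eqref{eq:budget} hold. Then $d\sigma^2\le Mu^2$. Moreover, with probability at least $1-3\cdot4^{-\lambda}$, there is a record, and the last record satisfies
\begin{equation}\label{eq:record}
\delta<512u\qquad\text{and}\qquad\sum_{k<T}\mu_k(\Delta)\le52\lambda^2\quad\text{for all }\Delta\in\cD .
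\end{equation}
\end{lemma}

\begin{proof}
Let $m_*$ be the least power of two with $m_*\ge\max\{1,d\sigma^2/u^2\}$. By \eqref{eq:budget}, $N\ge2dm_*(F_0/u+2^{19}\lambda^5)$. The definition of $M$ gives $N<2^{21}d\lambda^5M$, and we conclude that
\begin{equation}\label{eq:mstar}
m_*\le M,\qquad m_*F_0/u\le32\lambda^2n .
\end{equation}
In particular $d\sigma^2\le Mu^2$. Call an epoch \emph{early} if it is run with $\delta\ge256u$. The early epochs form a nonempty initial segment of the run.

\emph{Step 1: the measurements $\hat D$.} Each value of $\tilde f_M(\bar\theta)-\tilde f_M(x_T)$ equals $f(\bar\theta)-f(x_T)$, plus a term of size at most $2u$, plus a centered term of variance at most $2u^2$. Its error exceeds $8u$ with conditional probability at most $2/36<1/16$. By (F2), each $\hat D$ is within $8u$ of $f(\bar\theta)-f(x_T)$, except with conditional probability $2^{-4\lambda}$.

\emph{Step 2: the sample size stays at most $m_*$.} Consider an early epoch with $m=m_*$. If it is not quiet, then $\sum_kr_k\ge AY>\delta T$, and Lemma~\ref{lem:upper} gives
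\[
f(\bar\theta)-f(x_T)>\delta T-\sum_{k<T}\Xi_k .
\]
By Markov's inequality, $\sum_k\Xi_k>\delta T/4$ has probability at most $40u/\delta\le40/256$. If this does not happen and $\hat D$ is accurate, then $\hat D\ge3\delta T/4-8u\ge\delta T/2$. So the epoch is wasted with conditional probability at most $40/256+2^{-4\lambda}\le1/5$.

When $m$ first equals $m_*$, we have $h=0$. Since $\frac15\cdot4+\frac45\cdot\frac14=1$, the process $4^h$ is a supermartingale from then until $h$ reaches $\lambda$ or the early epochs end. By the maximal inequality, $h$ reaches $\lambda$ during this period with probability at most $4^{-\lambda}$.

\emph{Step 3: counting early epochs.} Suppose that every $\hat D$ is accurate and that the event just described does not occur. Then $m\le m_*$ in all early epochs. Let $P$ and $Q$ count the early productive and early quiet epochs.

Each early productive epoch lowers $f(\bar\theta)$ by at least $\delta T/2-8u\ge\delta T/4\ge64un/m_*$. No other early epoch changes $\bar\theta$. By \eqref{eq:mstar}, $P\le\lambda^2/2$. Each early quiet epoch halves $\delta$, so $Q\le2\lambda$.

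The sample size takes at most $\log_2M+1\le\lambda$ values. For each value, the early wasted epochs outnumber the other early epochs by at most $\lambda$. The number of early epochs is therefore at most
\[
2(P+Q)+\lambda^2\le2\lambda^2+4\lambda<3\lambda^2 .
\]
So some epoch is not early, and the quiet epoch just before the first such epoch had $\delta<512u$. Later records have no larger tolerance.

\emph{Step 4: conclusion.} Apply Lemma~\ref{lem:bandit} to every epoch and every radius. In a quiet epoch $Y\le\lambda^2$, which gives the second part of \eqref{eq:record}. The total failure probability is at most
$3\lambda^22^{-4\lambda}+4^{-\lambda}+9\lambda^3e^{-3\lambda}\le3\cdot4^{-\lambda}$.
\end{proof}

\subsection{Uniformly Bounded Bias}

Our first main result requires smoothness at only one scale $\Delta_*$, which the algorithm does not know.

\begin{theorem}\label{thm:global}
Let $f$ be $C^1$ and satisfy Assumption~\ref{ass:bounded}. Let the oracle have bias at most $b$ and variance at most $\sigma^2$, and let \eqref{eq:budget} hold. Suppose that for some $\Delta_*\in\cD$,
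\begin{equation}\label{eq:scale}
\|\nabla f(x')-\nabla f(x)\|\le\max\Big\{\frac u{\Delta_*},\frac{\|\nabla f(x)\|}{10}\Big\}\qquad\text{whenever }\|x'-x\|\le\Delta_* .
\end{equation}
Then Algorithm~\ref{alg:main} makes at most $N$ oracle calls, and
\[
\Prob\big[\|\nabla f(\hat\theta)\|\le2^{27}u/\Delta_*\big]\ge1-2^{-\lambda}.
\]
\end{theorem}

\begin{proof}
Put $\gamma(x)=\Delta_*\|\nabla f(x)\|$ and $u(x)=\max\{u,\gamma(x)/10\}$. By \eqref{eq:scale} and the bound $d\sigma^2\le Mu^2$, the pair $(\Delta_*,u(x))$ resolves $f$ at $x$, for every $x$. Condition on the history before \textsc{Select}, and assume \eqref{eq:record}.

Since $\delta\ge2^{-\lambda}$, we have $U_{2\lambda}\ge u$. Let $i\ge1$ be the least index with $U_i\ge u$, and write $U=U_i$. Then
\[
u\le U\le\max\{2u,2^{11}\delta\}\le2^{20}u .
\]
Call a point $x$ \emph{steep} if $\gamma(x)\ge10U$. At a steep point $u(x)=\gamma(x)/10\ge U$, and at any other point $u(x)\le U$.

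\emph{Few candidates are steep.} If $x_k$ is steep, Lemma~\ref{lem:lower} applied to $(\Delta_*,u(x_k))$ gives
\[
\mu_k(\Delta_*)\ge\min\Big\{\frac UA,\frac m{10M}\Big\}=\frac{\lambda^2}T\min\Big\{\frac U\delta,\frac{2^{15}\lambda}{10}\Big\}.
\]
By \eqref{eq:record}, the fraction $\pi$ of steep points among $x_0,\dots,x_{T-1}$ satisfies
\[
\pi\le52\cdot2^{-i-10}+\frac{520}{2^{15}\lambda},\qquad\text{and hence}\qquad2R\pi\le2^{1-i}\lambda^2+\lambda .
\]
By (F3) with $t=3\lambda$, at most $R_i$ labels have a steep $z_l$, except with probability $e^{-3\lambda}$.

\emph{Very steep candidates are struck.} By Lemma~\ref{lem:model} and (F2), except with probability $RK2^{-4\lambda}$,
\[
\big|V(l,\Delta)-\Delta\|\nabla f(z_l)\|\big|\le8u(z_l)\qquad\text{for all }l\text{ and all }\Delta\in\cD\text{ with }\Delta\le\Delta_* .
\]
If $z_l$ is not steep, then $V(l,\Delta)<18U$ for all such $\Delta$, so $\rho_i(l)>\Delta_*$. Thus at most $R_i$ labels have $\rho_i(l)\le\Delta_*$, and all of them are struck in round $i$. On the other hand, if $\gamma(z_l)\ge90U$, then
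\[
V(l,\Delta_*)\ge\gamma(z_l)-\tfrac8{10}\gamma(z_l)\ge18U,
\]
so $\rho_i(l)\le\Delta_*$. Every unstruck label therefore has $\gamma(z_l)<90U\le2^{27}u$.

The total failure probability is at most $3\cdot4^{-\lambda}+e^{-3\lambda}+48\lambda^32^{-4\lambda}\le2^{-\lambda}$.
\end{proof}

Specializing to a Lipschitz gradient gives our counterpart of Theorem~\ref{thm:lms}.

\begin{corollary}\label{cor:global}
There is a universal constant $C$ with the following property. Let Assumptions~\ref{ass:bounded} and~\ref{ass:smooth} hold, let $\epsilon>0$, and let $\lambda\ge55+|\log_2L|+2|\log_2\epsilon|$. Then $\Prob[\|\nabla f(\hat\theta)\|\le\epsilon]\ge1-2^{-\lambda}$ in each of the following cases.
\begin{enumerate}
\item[(a)] The oracle has bias at most $b$ and variance at most $\sigma^2$, and
\[
\epsilon\ge Cd^{1/4}\sqrt{Lb},\qquad N\ge Cd\Big(1+\frac{dL^2\sigma^2}{\epsilon^4}\Big)\Big(\frac{LF_0}{\epsilon^2}+\lambda^5\Big).
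\]
\item[(b)] The oracle is of Type 1 with $\bar\epsilon=\epsilon_f$, or of Type 2 with $\bar\epsilon=\epsilon_f+1/c$, and
\[
\epsilon\ge Cd^{1/4}\sqrt{L\bar\epsilon},\qquad N\ge Cd\Big(\frac{LF_0}{\epsilon^2}+\lambda^5\Big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\Delta_*$ be the largest integer power of two not exceeding $2^{-27}\epsilon/L$, and let $u=2^{-27}\epsilon\Delta_*$. Then \eqref{eq:scale} holds, and $2^{-55}\epsilon^2/L<u\le2^{-54}\epsilon^2/L$. The condition on $\lambda$ gives $\Delta_*\in\cD$ and the first part of \eqref{eq:budget}. In case (a), the rest of \eqref{eq:budget} holds when $C$ is large enough. In case (b), we may take $b=\sigma=\sqrt2\,\bar\epsilon$. For large $C$ we then have $\sqrt d\,b=\sqrt d\,\sigma\le u$, so $1+d\sigma^2/u^2\le2$ and \eqref{eq:budget} holds again. Apply Theorem~\ref{thm:global}.
\end{proof}

\begin{remark}\label{rem:anytime}
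The inputs $N$ and $\lambda$ can also be removed. Run Algorithm~\ref{alg:main} with $N=2^k$ and $\lambda=2k$ for successive large $k$, and call the outputs $\hat\theta_k$. Corollary~\ref{cor:global}(a) and the Borel--Cantelli lemma give
\[
\limsup_{k\to\infty}\|\nabla f(\hat\theta_k)\|\le Cd^{1/4}\sqrt{Lb}\qquad\text{almost surely.}
\]
\end{remark}

\begin{remark}
Since the algorithm has no problem-dependent input, the user benefits from the most favorable description of the oracle. For example, global depolarizing noise of fixed strength $p<1$ has mean response $(1-p)f$ plus a constant. Corollary~\ref{cor:global} applies to that function with $b=0$, so there is no floor. Likewise, \eqref{eq:scale} covers gradients that are only H\"older continuous, with unknown exponent $\alpha$ and constant $L_\alpha$: take $u=L_\alpha\Delta_*^{1+\alpha}$.
\end{remark}

\subsection{Locally Bounded Bias}

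For a stationary oracle, the same algorithm has a guarantee with no global assumption on the bias or on smoothness.

\begin{theorem}\label{thm:local}
Let the oracle be stationary, with variance at most $\sigma^2$ and a Borel mean response $\phi$ that is bounded below. Let \eqref{eq:budget} hold with $b=0$ and with $\phi(\theta_0)-\inf\phi$ in place of $F_0$. Then, with probability at least $1-2^{-\lambda}$, the following holds simultaneously for every $\Delta\in\cD$ and every function $f$ that is $C^1$ near $\cB=\cB(\hat\theta,\Delta)$:
\begin{equation}\label{eq:local}
\|\nabla f(\hat\theta)\|<10\max\Big\{\max_{x\in\cB}\|\nabla f(x)-\nabla f(\hat\theta)\|,\ \ \frac{\sqrt d}\Delta\sup_{x\in\cB}|\phi(x)-f(x)|,\ \ \frac{2^{21}\lambda u}\Delta\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
The oracle has bias zero for $\phi$, so Lemma~\ref{lem:quiet} applies to $\phi$. Condition on the history before \textsc{Select}, and assume \eqref{eq:record}. Let $\mu(x,\Delta)$ be the expected payoff of $\textsc{Trial}(x,\Delta,m)$, with the recorded $m$ and $A$. By stationarity this is a fixed function of $(x,\Delta)$, and $\mu_k(\Delta)=\mu(x_k,\Delta)$.

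\emph{The returned label has a small score.} The scores $S(1),\dots,S(R)$ are independent and identically distributed. By \eqref{eq:record},
\[
\E S(l)=\frac JT\sum_{\Delta\in\cD}\sum_{k<T}\mu_k(\Delta)\le52K\le156\lambda .
\]
Hence $\Prob[S(l)>1250\lambda]\le1/8$. By (F3) with $\bar X=t=2\lambda^2$, fewer than $6\lambda^2$ scores exceed $1250\lambda$, except with probability $e^{-2\lambda^2}$. At least $6\lambda^2$ labels are unstruck, so the returned label has score at most $1250\lambda$.

\emph{No radius pays well at the returned point.} Condition on the candidates, and consider a pair $(l,\Delta)$ with $J\mu(z_l,\Delta)>2500\lambda$. Its $J$ payoffs are independent and lie in $[0,1]$. By the multiplicative Chernoff bound, their sum exceeds $1250\lambda$, except with probability $e^{-2500\lambda/8}$. A union bound over the $RK$ pairs gives
\begin{equation}\label{eq:nopay}
J\mu(\hat\theta,\Delta)\le2500\lambda\qquad\text{for all }\Delta\in\cD .
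\end{equation}
The total failure probability is at most $3\cdot4^{-\lambda}+e^{-2\lambda^2}+48\lambda^3e^{-300\lambda}\le2^{-\lambda}$.

\emph{Conclusion.} The rest of the argument is deterministic. Fix $\Delta$ and $f$, and let $U$ be $\Delta$ times the maximum in \eqref{eq:local}. We may assume that $U$ is finite. Since $U\ge u$ and $d\sigma^2\le Mu^2$, the pair $(\Delta,U)$ resolves $f$ at $\hat\theta$. If \eqref{eq:local} failed, Lemma~\ref{lem:lower} would give
\[
J\mu(\hat\theta,\Delta)\ge\min\Big\{\frac U\delta,\frac{2^{15}\lambda}{10}\Big\}>2500\lambda ,
\]
because $U/\delta>2^{21}\lambda/512=4096\lambda$. This contradicts \eqref{eq:nopay}.
\end{proof}

\begin{corollary}\label{cor:local}
Let $f$ satisfy Assumption~\ref{ass:smooth}, with $\|\nabla f\|\le10L2^\lambda$ everywhere. Let $\epsilon\ge10L2^{-\lambda}$, and let the hypotheses of Theorem~\ref{thm:local} hold with $u=2^{-29}\epsilon^2/(\lambda L)$. Then, with probability at least $1-2^{-\lambda}$,
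\[
\|\nabla f(\hat\theta)\|\le\max\Big\{\epsilon,\ 15d^{1/4}\sqrt{L\hat b}\Big\},\qquad
\hat b=\sup\Big\{|\phi(x)-f(x)|:\|x-\hat\theta\|\le\frac{\|\nabla f(\hat\theta)\|}{10L}\Big\}.
\]
\end{corollary}

\begin{proof}
Suppose that $g=\|\nabla f(\hat\theta)\|$ exceeds $\epsilon$. Choose $\Delta\in\cD$ with $g/(20L)<\Delta\le g/(10L)$. The first term of the maximum in \eqref{eq:local} is at most $g/10$, so $g$ is less than ten times one of the other two. Multiplying by $\Delta$ gives
\[
g^2<200L\max\{\sqrt d\,\hat b,\ 2^{21}\lambda u\}.
\]
Since $200L\cdot2^{21}\lambda u<\epsilon^2<g^2$, we must have $g^2<200L\sqrt d\,\hat b$.
\end{proof}

The gradient bound in Corollary~\ref{cor:local} holds for large $\lambda$ when $f$ is periodic. Adding a constant to $f$ does not change its gradient, so $\hat b$ may be replaced by half the oscillation of $\phi-f$ on the same ball. A bias that is large but nearly constant around $\hat\theta$ is therefore harmless.

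\subsection{A Limit for Noise-Oblivious Methods}

When $f$ has a Lipschitz Hessian and the noise is bounded by a known $b$, tuned central differences estimate the gradient to within $O(b^{2/3})$ \cite{bccs}. A noise-aware method can then go below the order $\sqrt b$. Our last result shows that a noise-oblivious method cannot, however smooth $f$ is.

\begin{theorem}\label{thm:limit}
Fix $L>0$. Consider any method, possibly randomized and possibly given $L$, that returns $\hat\theta_N$ after $N$ oracle calls and receives no information about the noise. Suppose that with exact values $\|\nabla\phi(\hat\theta_N)\|\to0$ in probability, for every analytic $\phi$ with $\frac L2I\preceq\nabla^2\phi\preceq\frac{3L}2I$. Then for every $b>0$ there is a deterministic Type 1 oracle for $f(\theta)=\frac L2\|\theta\|^2$, with $\epsilon_f=b$, for which
\[
\Prob\Big[\|\nabla f(\hat\theta_N)\|\ge\tfrac12\sqrt{Lb}\Big]\to1\qquad\text{as }N\to\infty .
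\]
\end{theorem}

\begin{proof}
Let $\omega=\sqrt{L/(2b)}$, and let the oracle return $\phi(x)=f(x)-b\sin(\omega x_1)$. Then $\phi$ is analytic and $\frac L2I\preceq\nabla^2\phi\preceq\frac{3L}2I$. The method behaves as it does on exact values of $\phi$. By strong convexity, $\hat\theta_N$ converges in probability to the minimizer $x^*$ of $\phi$.

This minimizer is $x^*=(t/\omega,0,\dots,0)$, where $t=\frac12\cos t$. From $|t|\le\frac12$ we get $\cos t\ge\frac78$, and so $t\ge\frac7{16}$. Thus $\|\nabla f(x^*)\|=t\sqrt{2Lb}>0.6\sqrt{Lb}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The noise level and the Lipschitz constant assumed in \cite{lms} are not needed to reach a gradient of order $\sqrt{Lb}$. One method reaches this accuracy, identifies the point at which it does so, and increases its sample size only as far as the stochastic error requires. For stationary oracles it also adapts to the local bias. By Theorem~\ref{thm:limit}, the dependence of the floor on $L$ and $b$ is the best possible without information about the noise.

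The result has limitations. Our constants are very large, and we report no numerical experiments, so we make no claim about practical performance. Unlike the method of \cite{lms}, ours does not reuse function values. The failure probability in \cite{lms} decays exponentially in the number of iterations, for an unidentified best iterate, whereas we pay an additive $\lambda^5$ for probability $2^{-\lambda}$. Our lower bound does not address the dependence on $d$. Theorem~\ref{thm:local} does not prevent the method from stopping where the bias is large, since a dip in the mean response looks the same as a minimum of $f$.

Two questions remain. The first is whether the factor $\lambda$ in Theorem~\ref{thm:local} is necessary. The second is whether the variance bound can be made local, as we have done for the bias. This would matter for variational eigensolvers, in which the variance of the energy vanishes at an eigenstate.

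\end{document}
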